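# Mode-Assisted Training of Restricted Boltzmann Machines Can Diverge Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-assisted training of a restricted Boltzmann machine (RBM) mixes gradient updates with ground-state updates whose step is proportional to the ground-state energy. It has been argued that this procedure never diverges. Here we show that it can, and we determine how small the learning rate must be in the worst case. For every large $n$ and every constant learning rate between $2^{-cn^2\log n}$ and $1$, we construct a uniform dataset and an RBM with $n$ visible and at most $n$ hidden nodes. From an open set of large initial weights, and with probability at least $0.99$, the peak Kullback-Leibler (KL) divergence grows exponentially with the number of iterations, even if the gradient updates are exact. Conversely, with contrastive divergence and a learning rate below $2^{-Cn^2\log n}$, the KL divergence after $t$ iterations is almost surely $O(\log t)$, for all data and initial weights. The same bound holds at every learning rate up to $1$ if the ground-state step is capped or omitted.

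---

RBMs are usually trained by contrastive divergence (CD) [1], whose KL divergence is often observed to rise late in training [2]. Manukian, Pei, Bearden and Di Ventra [3] proposed to replace some CD updates with updates built from the ground state, or *mode*, of the machine. The idea has since been applied to deep Boltzmann machines [4] and to quantum state tomography [5].

A central claim of Ref. [3] is stability. The authors scale the mode step by the ground-state energy, as suggested by a calculation of the energy variance. They then argue that the ground-state energy cannot decrease, so that training cannot diverge. That argument follows only the state that is currently lowest, and another state may fall below it.

Earlier theory covers steps of bounded length. With a constant step and large weights, the mode update is Welling's *herding* [6,7], which is bounded by the perceptron cycling theorem [8]. Czerwiński et al. [9] recently gave explicit bounds of this kind using convex sets built from chains of subspaces; see also Ref. [10]. These results do not settle the case of a step that grows with the weights.

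We show that the largest learning rate guaranteeing stability is $2^{-\Theta(n^2\log n)}$. The main contribution is the divergent example, which shows that no larger range is possible. It also shows that mode updates can turn at most logarithmic growth of the KL divergence into exponential growth.

Section I fixes the algorithm, Section II explains the instability, and Section III states the results. Section IV discusses their limits. The proofs are in the appendices.

## I. Training RBMs with Mode Updates

A state is $s=(v,h)\in\{0,1\}^n\times\{0,1\}^m$. Put $\phi(s)=(v,h,vh^T)\in\{0,1\}^d$, where $d=nm+n+m$, and collect the biases and weights in $\theta\in\mathbb R^d$. The *score* $\langle\theta,\phi(s)\rangle$ is minus the energy, and $p_\theta(s)\propto e^{\langle\theta,\phi(s)\rangle}$. A mode $s^*$ maximizes the score, with ties broken arbitrarily. The *field* of a node is the change in score when it is switched on.

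For a data distribution $q$, let $D(\theta)$ be the mean of $\phi(v,h)$ under $q(v)p_\theta(h|v)$. A gradient update with learning rate $\epsilon\le1$ is

$$\theta\leftarrow\theta+\epsilon\,(D(\theta)-Y),\qquad Y\in[0,1]^d. \tag{1}$$

Here $Y$ is the model average of $\phi$ or any estimate of it. In CD-$k$, it is obtained from $k$ Gibbs sweeps started at the data.

The mode update of Ref. [3] is

$$\theta\leftarrow\theta+\gamma\,(D(\theta)-\phi(s^*)),\qquad \gamma=\eta\rho(\theta),\quad \eta=\frac{\epsilon}{(n+1)(m+1)}. \tag{2}$$

As prescribed there, $-\rho(\theta)$ is the ground-state energy of the equivalent machine with $\pm1$ nodes. Thus $\rho$ is the maximal score minus the uniform average of the score.

The function $\rho$ is positively homogeneous and $\sqrt d$-Lipschitz. Also $\rho(\theta)\ge|\theta|/\mathrm{poly}(n+m)$, because every nonconstant Fourier coefficient of the score is at most $2\rho$ in absolute value.

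## II. Origin of the Instability

Mode updates make the scores of the data states oscillate with an amplitude proportional to $\gamma$. Suppose that the data are ground states of some weight vector $u$, and that another state lies very close to them in score. Whenever the oscillation makes that state the mode, $\langle u,\theta\rangle$ increases.

With a constant step this eventually stops, since the gap outgrows the oscillation. Under Eq. (2), the oscillation grows with the weights.

A proof along these lines needs three ingredients:

1. The data must force an extremely small gap.
2. The hidden states of the data must stay fixed as the weights grow.
3. The mode must keep leaving the ground states of $u$. A small gap alone does not ensure this.

For the first, we chain together ill-conditioned $0/1$ matrices of Alon and Vu [11], in the spirit of the large-weight threshold gates of Håstad [12] and Podolskii [13]. For the second, we use a bipartite version of a hypermetric inequality [14]. For the third, we create two oscillations whose frequencies, in the ratio $3:2$, cannot stay in phase.

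## III. Results

Write $\mathrm{KL}_t=\mathrm{KL}(q\|p_{\theta_t})$ for the visible KL divergence after $t$ iterations, and put $M=\sqrt d\,(4\sqrt d)^d$.

**Theorem 1 (Stability).** *Use CD-$k$ with fixed $k$ and learning rates $\epsilon_t\le1$, with any data, initial weights and schedule of mode updates. Suppose that either every $\epsilon_t\le1/(2M)$, or the mode steps $\gamma$ are capped by a constant. Then almost surely $|\theta_t|=O(\log t)$ and $\mathrm{KL}_t=O(\log t)$.*

The second case includes CD without mode updates.

**Theorem 2 (Divergence).** *There are constants $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every constant learning rate $\epsilon\in[2^{-cn^2\log n},1]$, there are $m\le n$ and a uniform distribution $q$ on a subset of $\{0,1\}^n$ with the following property.*

*Let each iteration independently be a mode update with probability at least $P_{\min}>0$, and let the other iterations use Eq. (1) with any $Y$. Then, from a nonempty open set of initial weights and with probability at least $0.99$,*

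$$\max_{j\le t}\mathrm{KL}_j\ge e^{\lambda t}$$

*for some $\lambda>0$ and all large $t$.*

The sigmoid schedule of Ref. [3] has $P_{\min}>0$. Their Gaussian initialization gives every nonempty open set positive probability.

**Corollary.** *Let $\epsilon^*(n)$ be the supremum of those $\epsilon\le1$ such that all smaller constant rates give $\mathrm{KL}_t=O(\log t)$ almost surely, for mode-assisted CD on all machines with $n$ visible and at most $n$ hidden nodes, all data and all initial weights. Then $\epsilon^*(n)=2^{-\Theta(n^2\log n)}$.*

## IV. Conclusions

The stability guarantee claimed in Ref. [3] fails for the energy-scaled step. Lowering the learning rate restores a worst-case guarantee only at $2^{-\Theta(n^2\log n)}$. Capping the step restores it at every rate up to $1$.

Theorem 2 is a worst-case statement and does not contradict the experiments of Ref. [3]. The initial weights and $n_0$ are very large, $\lambda$ is very small, and the dataset has up to $2^{n^{1/5}}$ elements. We do not claim that the machine can represent $q$ closely. Whether divergence can be typical from a small initialization remains open.

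## Appendix A: Stability at Small Learning Rates

The next lemma uses the chain-of-subspaces idea of Ref. [9]. Their general bound gives a radius $2^{O(d^2\log d)}$ for the vectors considered here. Choosing the radii through lattice determinants gives $M=2^{O(d\log d)}$, which we need in order to match Theorem 2.

**Lemma A.1.** *There is a convex, $1$-Lipschitz function $\Psi$ with $|x|\le\Psi(x)\le|x|+M$ such that $\Psi(x+\lambda a)\le\Psi(x)$ whenever $a\in\{-1,0,1\}^d$, $\langle a,x\rangle\le1$ and $0\le\lambda\le1$.*

*Proof.* Let $U$ range over the subspaces spanned by vectors of $\{-1,0,1\}^d$. Let $\det U$ be the covolume of $U\cap\mathbb Z^d$, with $\det\{0\}=1$. Then $1\le\det U\le d^{\dim U/2}$. Writing $\Pi$ for orthogonal projections, define

$$r_U=\frac{\sqrt d\,(4\sqrt d)^{\dim U}}{\det U}\in[\sqrt d,M],\qquad \Psi(x)^2=\max_U\big(|\Pi_{U^\perp}x|^2+r_U^2\big).$$

Only the monotonicity needs proof. Let $U$ attain the maximum for $y=x+\lambda a$, and put $a'=\Pi_{U^\perp}a$. It suffices to show $\langle y,a'\rangle\le0$, since then $|\Pi_{U^\perp}x|\ge|\Pi_{U^\perp}y|$.

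Suppose instead that $\langle y,a'\rangle>0$. Comparing $U$ with $\{0\}$ gives $|\Pi_Uy|\le r_U$. Hence

$$\langle y,a'\rangle\le1+d+\sqrt d\,r_U\le3\sqrt d\,r_U .$$

For $U'=U+\mathbb Ra$ we have $\det U'\le|a'|\det U$, so $|a'|\,r_{U'}\ge4\sqrt d\,r_U$. The term for $U'$ therefore exceeds the term for $U$ by

$$r_{U'}^2-r_U^2-\frac{\langle y,a'\rangle^2}{|a'|^2}\ge\Big(1-\frac1{16}-\frac9{16}\Big)r_{U'}^2>0,$$

a contradiction. ∎

*Proof of Theorem 1.* A mode update is $\gamma$ times an average of vectors $a=\phi(v,h)-\phi(s^*)$, each satisfying $\langle a,\theta\rangle\le0$.

A CD update is $\epsilon_j$ times an average of vectors $a=\phi(s)-\phi(s')$, where $s'$ is obtained from $s$ by at most $2k+1$ resamplings of a layer. One resampling lowers the score by more than $x$ with probability at most $2^{n+m}e^{-x}$.

We can thus choose an increasing sequence $x_j=O(\log(j+2))$ such that, at iteration $j$, the vectors with $\langle a,\theta\rangle>x_j$ have expected weight at most $(j+1)^{-2}$. Their total weight $b$ over all iterations is almost surely finite. Replacing them by $0$ changes the updates by a total norm of at most $\sqrt d\,b$.

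Fix $t$, and let $\Gamma$ be the maximum of $1$, $x_t$ and the mode steps before time $t$. Apply Lemma A.1 to $\theta/\Gamma$, using convexity for the averages and the Lipschitz bound for the replacements. This gives

$$X:=\max_{j\le t}|\theta_j|\le|\theta_0|+M\Gamma+\sqrt d\,b .$$

If the steps are capped, $\Gamma=O(\log t)$. If $\epsilon_j\le1/(2M)$, every mode step is at most $X/(2M)$, and the term $X/2$ can be absorbed on the left. In both cases $X=O(\log t)$. Finally, $\mathrm{KL}_t\le n\log2+2\sqrt d\,|\theta_t|$. ∎

## Appendix B: Constructing the RBM

Let $N$ be large, and put $\kappa=\lfloor N^{1/10}\rfloor$ and $L=\lfloor N/10\rfloor$. We build a machine with $N$ hidden nodes, called *sites*, and at most $3N$ visible nodes. Hidden configurations are identified with sets of sites.

The letter $P$ denotes a bound $N^{O(1)}$, and $K$ denotes a bound $2^{O(N\log N)}$. Both may change from line to line, and neither depends on $\eta$.

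We use the following **Gram bound**. If $|\langle y,a\rangle|\le1$ for a family of vectors $a\in\{0,1\}^{N+1}$, then the projection of $y$ onto their span has norm at most $K$. Indeed, the Gram matrix of a basis from the family has determinant at least $1$ and eigenvalues at most $(N+1)^2$.

### 1. The Frame

Give $\kappa$ sites the sign $\sigma_i=-1$ and the others $\sigma_i=+1$. Let $1_\pm$ be the indicators of the two groups, and put $S(h)=\sum_i\sigma_ih_i$. The *frame* consists of the sites and $N$ visible nodes $v$, with score

$$U(v,h)=-S(v)S(h)+\tfrac12\big(S(v)+S(h)\big)-\sum_iM_i\,(v_i+h_i-2v_ih_i),$$

$$M_i=\kappa+\tfrac13+\tfrac{\sigma_i}6-\xi,\qquad \xi=\frac{\kappa^2+2\kappa/3}{N}.$$

Call $(h,h)$ a *copy*, and call $(1_+,1_-)$ and $(1_-,1_+)$ the *extremes*. Let $V$ be the span of the feature vectors of the copies and extremes.

**Lemma B.1.** *Given $h$, the best $v$ is $h$ if $-\kappa<S(h)\le\kappa$, is $1_+$ if $h=1_-$, and is $1_-$ if $S(h)>\kappa$. All fields have absolute value at least $1/N$, and the same statements hold with the layers exchanged. Moreover, $U(h,h)=-S(h)(S(h)-1)$, the extremes have score $0$, and $U\le0$. The parameter vector of $U$ lies in $V$.*

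*Proof.* The field of $v_i$ is $\sigma_i(\frac12-S(h))+M_i(2h_i-1)$. Since $1/N\le\xi<1/6$, the four cases of $(\sigma_i,h_i)$ give the first two sentences. The extremes have score $0$ because $\sum_iM_i=\kappa(N-\kappa)+N/2-\kappa$. The best response to $v=1_-$ is $h=1_+$, so $U\le0$.

Write $a_i,b_i,W_{ij}$ for the biases and weights. The copies span all vectors with symmetric $W$ and $a_i=b_i=W_{ii}$. Adding multiples of the sum of the extremes allows $a_i=b_i=W_{ii}+\text{const}$. For $U$, the difference $a_i-W_{ii}=\sigma_i/2+1-3M_i$ is indeed constant. ∎

### 2. A Contracting Linear Form

Alon and Vu [11] proved that the largest possible absolute value of an entry of the inverse of an invertible $r\times r$ matrix with $0/1$ entries is $r^{(1/2+o(1))r}$.

**Lemma B.2.** *There are a register $J$ of at most $N/5$ coordinates, two further coordinates "in" and "out", and a linear form $\ell$ on them with*

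$$\ell(\mathrm{in})=1,\qquad \ell(\mathrm{out})=\delta=2^{-\Theta(N\log N)},\qquad |\ell|_1=O(\sqrt\kappa).$$

*The form vanishes on a family of at most $|J|+1$ sets, called rows. Each row meets $J$ and has size at most $\sqrt\kappa+1$.*

*If a linear form $X$ satisfies $|X(z)|\le\Delta$ on all rows $z$, then $X(\mathrm{out})=\delta X(\mathrm{in})+O(\sqrt\kappa\,\Delta)$, and its coefficients are at most $K(|X(\mathrm{in})|+\Delta)$ in absolute value.*

*Proof.* Take an extremal matrix $H$ of order $r=\lfloor\sqrt\kappa\rfloor$, with rows $H_i$. Let $B=(H^{-1})_{jl}$ be an entry of largest absolute value. The register consists of $n_B$ blocks of $r$ coordinates and one extra coordinate, where $n_B$ is the largest even number that fits.

The rows are the following:

- $H_i$ in each block, for every $i\ne l$;
- "in" together with coordinate $j$ of the first block;
- $H_l$ in each block together with coordinate $j$ of the next block, or with the extra coordinate if the block is the last;
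- the extra coordinate together with "out".

On block $i$, let $\ell$ be $(-1/B)^i$ times column $l$ of $H^{-1}$. Give the extra coordinate the coefficient $-\delta$, where $\delta=B^{-n_B}$. Then $\ell$ has the stated properties.

For a general $X$, the $j$-th coefficient in a block is $\sum_i(H^{-1})_{ji}X(H_i)$. So $X(H_l)$ equals that coefficient divided by $B$, up to $r\Delta$. Iterating along the blocks gives the estimate for $X(\mathrm{out})$, because the errors are damped geometrically. Applying $H^{-1}$ bounds the coefficients. ∎

### 3. Auxiliary Nodes

Among the positive sites, reserve distinct sites $o,e,\alpha_{-1},\dots,\alpha_L,\beta_0,\beta_1$ and three disjoint registers $J_0,J_1,J_*$. Subscripts of $\beta$ and $J$ are read modulo $2$.

For $i\ge1$, let $\ell_i$ be the form of Lemma B.2 on $J_i$, with in $=\beta_{i-1}$ and out $=\beta_i$. Label the sites of $J_*$ by $1,\dots,\kappa'+1$, where $\kappa'=\lfloor\kappa/2\rfloor$, and put

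$$\ell_0=h_{\beta_0}+h_1+\dots+h_{\kappa'}-h_{\kappa'+1}.$$

Its rows are $\{\beta_0,\kappa'+1\}$ and $\{j,\kappa'+1\}$ for $j\le\kappa'$. Its maximizer is $y^*=\{\beta_0,1,\dots,\kappa'\}$. We count $\emptyset$ as a row of every form. Finally, set

$$\tau_i=\frac{2\delta^i}{\kappa'+1}.$$

Each auxiliary visible node has a *face* of the hidden cube, a *value* and a *slope*, as follows.

| Node | Sites on | Free positive sites | Value | Slope |
|---|---|---|---|---|
| Chain node $0$ | $o,e,\alpha_{-1},\alpha_0$ | $\beta_0,J_*$ | $\tau_0\ell_0$ | $2$ |
| Chain node $i$, $1\le i\le L$ | $o,e,\alpha_{i-1},\alpha_i$ | $\beta_0,\beta_1,J_i$ | $\tau_{i-1}\ell_i$ | $1/2$ |
| Selector of a row $z$ | $o$ and $z$ | $e$, all $\alpha_j$ | $2$ | $2$ |
| Selector of link $i$, $0\le i<L$ | $o,\alpha_i,\beta_i$ | $e,\alpha_{i-1},\alpha_{i+1}$ | $2-\tau_ih_e$ | $2$ |
| Heavy block | $o,\alpha_L,\beta_L$, four fixed negative sites | $e,\alpha_{L-1}$ | $2-\tau_Lh_{\alpha_{L-1}}$ | $3$ |

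All negative sites are free, except in the face of the heavy block, where only two further negative sites $\nu_1,\nu_2$ are free. Sites that are neither on nor free are off.

The field of a node is the affine function

$$\text{value}-\text{slope}\cdot(S(h)+1)-N^2\cdot(\text{Hamming distance from $h$ to the face}).$$

The heavy block consists of $N$ identical nodes, each with $1/N$ of this field. We also add $I=\kappa^2$ *index nodes* with zero parameters.

Let $u$ be the resulting parameter vector, so $|u|\le P$. Call a state *admissible* if:

- its frame is a copy or an extreme;
- each non-index auxiliary node that is on has $h$ in its face;
- the heavy nodes agree;
- heavy nodes and chain nodes $i\ge1$ are on only if $S(h)=-1$.

**Lemma B.3.** *The maximal score under $u$ is $0$. Every inadmissible state has score at most $-1/P$.*

*Proof.* The faces of the chain nodes are pairwise disjoint. So are those of the selectors and the heavy block.

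Where a chain face meets the face of a row selector, the chain value is $0$. Where it meets the face of link selector $i$ or the heavy block, the two values are $\tau_i$ and $2-\tau_i$, with $i=L$ for the heavy block. Chain node $0$ has value at most $2$, and the other chain nodes have value at most $1/4$. Hence the positive values of the faces containing any $h$ sum to at most $2$.

If $S(h)\ge0$ or $h=1_-$, no auxiliary field is positive. If $S(h)=-f$ with $1\le f<\kappa$, the auxiliary nodes contribute at most $2+4(f-1)\le f(f+1)$. By Lemma B.1, the maximal score is $0$.

A frame that is neither a copy nor an extreme costs at least $1/N$. So does a node that is on outside its face, or a disagreement among the heavy nodes at $S=-1$.

It remains to consider a heavy node or chain node $i\ge1$ that is on in its face with $S\ne-1$. If $S\ge0$, its field is at most $-1/N$. If $S=-f\le-2$, the slopes present sum to at most $7/2$, so the score is at most $2+\frac72(f-1)-f(f+1)\le-\frac12$. ∎

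Let $F$ be the set of ground states of $u$. Its copies have $-2\le S\le1$. Let $F_0\subset F$ consist of the copies with the heavy block off.

The heavy face has six points with $S=-1$. Five of them will be named, according to which free sites are on:

$$00:\ \emptyset,\quad 10:\ \{e,\nu_1\},\quad 01:\ \{\alpha_{L-1},\nu_2\},\quad 11:\ \{e,\nu_1,\alpha_{L-1},\nu_2\},\quad \times:\ \{e,\nu_2\}.$$

We use the same names for the corresponding copies with the heavy block on, the index nodes off, and chain node $L$ on at $11$ only. The states $00,10,11,\times$ lie in $F$. The state $01$ and the sixth point have score $-\tau_L$. Put

$$\psi=\phi(00)+\phi(11)-\phi(10)-\phi(01).$$

The heavy coordinates cancel, so $\psi$ has $O(1)$ nonzero entries. Also $\langle u,\psi\rangle=\tau_L$.

### 4. Rigidity

Let $\Lambda(\theta)$ be $-\frac12$ times the score of the copy with one fixed negative site on and all auxiliary nodes off. Then $\Lambda(u)=1$ and $|\Lambda(\theta)|\le|\theta|$.

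Let $\mathcal T=\operatorname{span}\phi(F)$. Let $\Delta$ and $\Delta_0$ be the largest absolute scores under $\theta$ on $F$ and $F_0$, respectively.

**Lemma B.4.** *For every $\theta$:*

1. *$\langle\theta,\psi\rangle-\tau_L\Lambda(\theta)=O(\kappa^2\Delta_0)$, and each parameter of an index node is $O(\Delta_0)$.*
2. *$|\Pi_{\mathcal T}\theta|\le K\Delta$.*
3. *If $\theta\perp\mathcal T$, then $\langle\theta,\phi(s)\rangle=\Lambda(\theta)\langle u,\phi(s)\rangle$ for every admissible $s$.*

*Proof.* Replace $\theta$ by $\theta-\Lambda(\theta)u$. This preserves $\Delta$, $\Delta_0$ and $\Pi_{\mathcal T}\theta$, so we may assume $\Lambda(\theta)=0$. Scores and fields below refer to $\theta$.

*Frame.* The score of a copy with all auxiliary nodes off is a polynomial $\sum c_ih_i+\sum c_{ij}h_ih_j$. It is at most $\Delta_0$ in absolute value when $S\in\{0,1\}$.

Take positive sites $i,i'$ and negative sites $j,j'$. The sets $\{i\}$, $\{i,j\}$ and $\{i,i',j\}$ give $c_i=0$, $c_{ij}=-c_j$ and $c_{ii'}=c_j$, each up to $O(\Delta_0)$. One $c_j$ is zero, so all these coefficients are $O(\Delta_0)$. The set $\{i,i',j,j'\}$ gives the same for $c_{jj'}$. The frame therefore contributes $O(\kappa^2\Delta_0)$ to any copy in $F$.

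*Index nodes.* Switching an index node preserves $F_0$. Its field is thus $O(\Delta_0)$ at $\emptyset$, $\{i\}$ and $\{i,j\}$, which bounds its parameters.

*Chain nodes.* A point with $S=-1$ in the face of chain node $i$ consists of its four fixed sites, a set $y$ of free positive sites, and $|y|+5$ negative sites. If $y$ is a row of $\ell_i$, the node can be on or off in $F_0$, so its field is at most $2\Delta_0$ in absolute value.

Taking $y=\emptyset$ shows that its weights to the negative sites agree up to $4\Delta_0$. At $S=-1$ its field is therefore $X_i(y)+O(\kappa\Delta_0)$ for a linear form $X_i$, and $X_i=O(\kappa\Delta_0)$ on the rows.

At $y=y^*$, the copy with only chain node $0$ on lies in $F_0$. Together with the rows of $\ell_0$, this shows that the coefficients of $X_0$ are $O(\kappa^2\Delta_0)$.

For link $i$, start from $\{o,\alpha_i,\beta_i\}$ and five negative sites. Add either $\alpha_{i-1}$ or $\alpha_{i+1}$, and optionally add $e$ with a sixth negative site. These four points form a parallelogram. Each carries a state of $F_0$ with the link selector on. Chain nodes $i$ and $i+1$ are on at the two corners containing $e$.

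The selector cancels in the alternating sum of the four scores. Combining this with Lemma B.2,

$$X_{i+1}(\beta_i)=X_i(\beta_i)+O(\kappa^2\Delta_0),\qquad X_{i+1}(\beta_{i+1})=\delta X_{i+1}(\beta_i)+O(\kappa^2\Delta_0).$$

Since $\delta\le1/2$, all these quantities are $O(\kappa^2\Delta_0)$, and all coefficients of the $X_i$ are at most $K\Delta_0$. The product $\langle\theta,\psi\rangle$ involves only the frame and chain node $L$ at $y=\{\beta_L\}$. This proves part 1.

*Remaining fields.* We now bound each auxiliary field by $K\Delta$ wherever the node can admissibly be on. This is already done for index nodes and for chain nodes $i\ge1$. For the others, the Gram bound reduces the task to an affinely spanning set of points:

- For chain node $0$, use its points with $S=-1$ and one point with $y=y^*$ and $S=0$. At the latter, the node can be on or off in $F_0$.
- For a row selector, use its points with $S\in\{-1,0\}$. There the copy with only this selector on lies in $F_0$.
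- For a link selector, use such points with $h_e=0$, and one corner of the parallelogram with $h_e=1$.
- For the total field of the heavy block, use $00,10,11,\times$, which affinely span all six points.

The extremes have absolute score at most $\Delta$. Hence every admissible state has absolute score at most $K\Delta$, which proves part 3.

The space $\mathcal T$ lies in the orthogonal sum of $V$ and one space for each auxiliary node. The latter is spanned by the vectors $(1,h)$ at which the node can admissibly be on; for the heavy block, these vectors are repeated $N$ times. The Gram bound controls the projections of $\theta$ onto these spaces.

Finally, $V$ is spanned by the two extremes and by disjointly supported $0/1$ vectors with two or three ones. The products of the latter with $\theta$ are the $c_{ij}$ and $c_i$. The components of the extremes orthogonal to them have entries in $\frac16\mathbb Z$ and norm at most $P$. So the projection of $\theta$ onto $V$ has norm at most $P\Delta$, proving part 2. ∎

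### 5. The Dataset

Consider the functional $\langle\theta,\psi\rangle-\tau_L\Lambda(\theta)$ and the $4I$ fields of the index nodes at $00,10,01,11$. By Lemma B.4(1) and duality, each is a linear combination of scores on $F_0$. The absolute values of all the coefficients sum to at most some $C_0=O(\kappa^2)$.

Group the states of $F$ into *classes* that differ only in their index nodes. There are $N^{O(\kappa)}\le2^{I/2}$ classes. Let $\vartheta$ be a power of $2$ within a factor $2$ of $N^{-1/2}$. Choose class probabilities $\pi$, all positive multiples of $2^{1-I}$, such that:

- the class of the zero state has $\pi\ge1/4$;
- each class in $F_0$ has $\pi$ at least $1/(4C_0)$ times the total absolute coefficient of its states;
- $\pi(00)=100\vartheta$, $\pi(10)=\vartheta$ and $\pi(11)=2\vartheta$;
- the class $\times$ and the two extreme classes have $\pi=2^{1-I}$.

From each class take $2^I\pi$ states whose index strings form complementary pairs. Their visible parts are $2^I$ distinct strings. Let $q$ be uniform on them.

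Let $\bar\phi$ be the mean of $\phi$ over the chosen states. The mean would be the same with uniformly random index strings. States of $F_0$ have $O(\kappa^3)$ nonzero features, and heavy states have $O(N)$. Hence

$$|\bar\phi|_1=O(\vartheta N). \tag{B1}$$

Define $G(\theta)=\max_s\langle\theta,\phi(s)\rangle-\langle\theta,\bar\phi\rangle$. This is the $\pi$-average of the *deficit*, that is, of the maximal score minus the score.

Pairing complementary index strings shows that a deficit is at most twice its class average, hence at most $2G/\pi$. The zero state has score $0$, so

$$0\le\max_s\langle\theta,\phi(s)\rangle\le8G,\qquad \Delta\le KG. \tag{B2}$$

Let $\mathcal E(\theta)$ be the sum of $|\langle\theta,\psi\rangle|$ and the absolute values of the $4I$ index fields above. The choice of $\pi$ gives

$$\mathcal E(\theta)\le16C_0\,G(\theta)+\tau_L|\theta|. \tag{B3}$$

### 6. Certainty of the Hidden Nodes

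The set $\mathcal C=\{G=0\}$ is a closed convex cone. It consists of the vectors in $\mathcal T^\perp$ under which no score is positive. It contains $u$, and $\Lambda\ge0$ on it.

Let $u^*$ be the shortest vector of $\mathcal C$ with $\Lambda=1$. Then $1\le|u^*|\le P$, and first-order optimality gives

$$\Lambda(z)\le\langle z,u^*\rangle/|u^*|^2\qquad(z\in\mathcal C). \tag{B4}$$

**Lemma B.5.** *Under $u^*$, flipping a hidden node in any state of $F$ lowers the score by at least $1/N$.*

*Proof.* Under $u^*$, each auxiliary field is nonpositive on $\{S=0\}$, since the copies there with all auxiliary nodes off are ground states. It is nonnegative somewhere on $\{S=-1\}$, since the node is on in some such state of $F$.

The maximum of an affine function over $\{S=j\}$ is concave in $j$. Indeed, after complementing the negative sites, it is a constant plus the sum of the largest $j+\kappa$ coefficients. So all auxiliary fields are nonpositive when $S\ge0$.

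By Lemma B.4(3), the frame part of $u^*$ agrees with $U$ on copies and extremes. As $U\in V$, it is the projection of that frame part onto $V$.

Replace the frame part by $U$. This preserves $\Lambda$ and the scores on $F$, and it creates no positive score. For $S(h)\le\kappa$, the best frame is a copy or an extreme, whose score is unchanged. For $S(h)>\kappa$, both $U$ and the auxiliary fields are nonpositive. By minimality, the frame part of $u^*$ is exactly $U$.

Now flip $h_j$ in a copy belonging to $F$. Flipping $v_j$ as well gains at least $1/N$ by Lemma B.1, and the resulting score is at most $0$. This proves the claim for copies.

At an extreme, only index nodes can be on, and their parameters vanish by Lemma B.4(1). Lemma B.1 then applies directly. ∎

## Appendix C: Showing Divergence

Choose $c_0$ small and $C_1$ large, and assume

$$2^{-c_0N^2\log N}\le\eta\le2^{-C_1N\log N}. \tag{C1}$$

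Then all products $K\eta$ and $P\tau_L/\eta$ below are at most $N^{-10}$.

An *ideal step* is the update $\theta'=\theta+\gamma(\bar\phi-\phi(s))$, where $s$ is any mode and $\gamma=\eta\rho(\theta)$.

### 1. An Invariant Cone

Choose constants $K_1$ and then $K_2$, both sufficiently large and of size $2^{O(N\log N)}$. Define

$$\tilde u=u^*+K_2\eta u,\qquad R=\frac{\langle\theta,\tilde u\rangle}{|\tilde u|^2},\qquad \theta^\perp=\Pi_{\mathcal T^\perp}\theta,\qquad Z=\theta^\perp-R\tilde u,$$

$$\mathcal K=\{\theta:\ R\ge0,\quad |Z|\le N^{-2}R,\quad \operatorname{dist}(\theta,\mathcal C)\le K_1\eta R\}.$$

This closed cone contains $\tilde u$ in its interior. On it,

$$|\theta-Ru^*|\le2N^{-2}R,\qquad \eta R/P\le\gamma\le P\eta R .$$

**Lemma C.1.** *Ideal steps preserve $\mathcal K\setminus\{0\}$ and never decrease $R$. A step with $s\notin F$ strictly increases $R$, and from then on the trajectory lies in the interior of $\mathcal K$.*

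*Proof.* The claims about $R$ follow from $u^*\in\mathcal C$ and $\langle u,\phi(s)\rangle<0$ for $s\notin F$.

*Distance to $\mathcal C$.* On $\mathcal K$ we have $\Lambda(\theta^\perp)\ge0$. By Lemma B.4(3), admissible states have nonpositive scores under $\theta^\perp$. By Eq. (B2) and Lemma B.4(2), $|\theta-\theta^\perp|\le KG$, and all scores under $\theta^\perp$ are at most $KG$.

By Lemma B.3, adding a multiple $KG\,u$ to $\theta^\perp$ therefore gives a point of $\mathcal C$. So $\operatorname{dist}(\theta,\mathcal C)\le K_0G$, with $K_0=2^{O(N\log N)}$ independent of $K_1$ and $K_2$.

Comparing $\theta'$ with the point of $\mathcal C$ nearest to $\theta$ gives

$$\operatorname{dist}(\theta',\mathcal C)^2\le\operatorname{dist}(\theta,\mathcal C)^2-2\gamma G+\gamma^2d .$$

If the distance exceeds $K_0\gamma d$, it strictly decreases. Otherwise the new distance is at most $K_0\gamma d+\gamma\sqrt d<K_1\eta R$. In both cases the distance constraint holds strictly after the step.

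*The vector $Z$.* If $s\in F$, neither $Z$ nor $R$ changes. It remains to show that $N^{-4}R^2-|Z|^2$ strictly increases when $s\notin F$.

Suppose that $s$ is inadmissible. Its score under $\theta$ is nonnegative, so Lemma B.3 gives

$$\langle Z,\phi(s)\rangle\ge-\sqrt d\,K_1\eta R+K_2\eta R/P\ge\gamma d .$$

Hence $|Z'|^2\le|Z|^2-2\gamma\langle Z,\phi(s)\rangle+\gamma^2d\le|Z|^2$, while $R$ increases.

Suppose that $s\notin F$ is admissible. Let $w\in\mathcal T^\perp$ represent $\Lambda$ on $\mathcal T^\perp$, so $|w|\le1$. By Lemma B.4(3), the step adds $xw$ to $\theta^\perp$, where $x=-\gamma\langle u,\phi(s)\rangle\in(0,P\eta R]$. Thus $R'^2-R^2\ge Rx/P$.

Applying Eq. (B4) to the point of $\mathcal C$ nearest to $\theta$ gives $\Lambda(\theta^\perp)\le R+K\eta R$. Consequently $\langle Z,w\rangle\le K\eta R$, and

$$|Z'|^2-|Z|^2\le K\eta Rx<N^{-4}(R'^2-R^2).\qquad∎$$

### 2. The Mode Must Leave $F$

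**Lemma C.2.** *No infinite ideal trajectory in $\mathcal K\setminus\{0\}$ has all its modes in $F$.*

*Proof.* Suppose that $(\theta_j,s_j)$ is such a trajectory. Then $\theta_j^\perp$ is constant and $|\Pi_{\mathcal T}\theta_j|\le K_1\eta R$. So the trajectory is bounded, and $\gamma_j=\gamma_0(1+O(N^{-10}))$.

*Choosing a window.* The partial sums of $\gamma_j(\phi(s_j)-\bar\phi)$ are bounded. Also

$$|\theta_{j+1}|^2-|\theta_j|^2\le-2\gamma_jG(\theta_j)+\gamma_j^2\big(|\phi(s_j)|_1+|\bar\phi|_1\big).$$

Summing and using Eq. (B1), the long-run average of $g_j=G(\theta_j)/(\gamma_0N)$ is $O(\vartheta)$.

On $F$, the state of a heavy node times $h_e-h_{\nu_1}$ is the indicator of the class $\times$. It is linear in $\phi$, so $\times$ is the mode with frequency $O(2^{-I})$.

Fix a large constant $A$. By Markov's inequality, there is a window of $\lceil A/\vartheta\rceil$ steps such that:

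- no mode lies in the class $\times$;
- $g_j=O(\vartheta)$ at the first step, with a constant independent of $A$;
- $\sum g_j=O(A)$ over the window.

By Eq. (B3), $\mathcal E/(\gamma_0N)=o(1)$ at the first step. It changes by $O(\kappa^2/N)$ per step, so it is $o(1)$ throughout the window.

*Heavy steps are frequent.* For $s\in\{00,10,01,11\}$, let $e_s$ be the score of $s$ divided by $\gamma_0N$. Changing the index nodes alters $e_s$ by $o(1)$, and

$$e_{00}+e_{11}=e_{10}+e_{01}+o(1). \tag{C2}$$

By the deficit bound, $e_{00},e_{10},e_{11}$ are initially $O(1)$, independently of $A$.

Call a step *heavy* if its mode lies in class $00$, $10$ or $11$. For two of the four states, the vectors $(1,h)$ have inner product $8$ plus twice the number of shared $1$'s in their names. Each of these states has only $O(1)$ nonzero features outside the heavy block.

A step that is not heavy therefore raises each $e_s$ by at least $800\vartheta$. Just after a heavy step in class $s$, we have $e_s\ge-13$.

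Since $e_s\le8g_j$, the inequality $e_s\ge1$ holds at only $O(A)$ times in the window. It follows that the first heavy step occurs within $O(1/\vartheta)$ steps. After that, no stretch of $1/(40\vartheta)$ steps in the window is free of heavy steps.

*Two incompatible periods.* Put $a=(e_{10}-e_{00})/2$ and $b=(e_{11}-e_{10})/2$. Up to $o(\vartheta)$, one step changes them by

$$a\mapsto a+3\vartheta-\mathbf 1[s_j\in10\text{ or }11],\qquad b\mapsto b+2\vartheta-\mathbf 1[s_j\in11].$$

Between consecutive heavy steps, each rises by less than $0.08$.

A mode must score at least as high as all four states, including $01$. By Eq. (C2),

$$s_j\in00\Rightarrow a,b\le o(1),\qquad s_j\in10\Rightarrow b\le o(1),\qquad s_j\in11\Rightarrow a,b\ge-o(1).$$

So a heavy step lowers $a$ by nearly $1$ whenever $a>0.01$, and lowers $b$ by nearly $1$ whenever $b>0.01$. After $O(1)$ heavy steps, $a,b\le0.1$ for the rest of the window.

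The variable $b$ is bounded below and rises except at steps in class $11$. If $A$ is large enough, the window therefore contains two more such steps, consecutive in that class. Let them be $t$ steps apart.

Just before each of them, $a,b\in[-0.01,0.1]$. The equation for $b$ gives $|2\vartheta t-1|\le0.12$, so $3\vartheta t\in[1.32,1.68]$. The equation for $a$ requires $3\vartheta t$ to lie within $0.12$ of an integer. This is a contradiction. ∎

### 3. Restoring the Full Algorithm

From now on, constants may depend on the machine and the learning rate.

**Lemma C.3.** *There are an integer $T$ and constants $\nu,\nu'>0$ with the following property. Start at $\theta_0\in\mathcal K\setminus\{0\}$ and take at most $T$ ideal steps, each followed by a perturbation of norm at most $\nu R(\theta_0)$. Every resulting iterate satisfies*

$$R(\theta)\ge R(\theta_0)/2,\qquad |\theta-R(\theta)u^*|\le3N^{-2}R(\theta).$$

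*After $T$ steps, $\theta_T\in\mathcal K$ and $R(\theta_T)\ge(1+\nu')R(\theta_0)$.*

*Proof.* By homogeneity, restrict $\theta_0$ to the compact set $\mathcal K\cap\{R=1\}$. There are finitely many states, and being a mode is a closed condition.

Arbitrarily long ideal trajectories with all modes in $F$ would therefore yield an infinite one, contrary to Lemma C.2. By Lemma C.1, there is thus a $T$ such that every ideal trajectory of length $T$ ends in the interior of $\mathcal K$ with $R>1$.

Any sequence of perturbed trajectories with $\nu\to0$ has a subsequence converging to an ideal trajectory. All the required inequalities hold strictly for the limit. Hence they hold for sufficiently small $\nu$ and $\nu'$. ∎

*Proof of Theorem 2.* Let $N_0$ be large enough for the construction. Take the smallest $N\ge N_0$ such that

$$\eta=\frac{\epsilon}{(n+1)(N+1)}\ge2^{-c_0N^2\log N}.$$

For small $c$ and large $n$, this gives $N\le n/3$. The upper bound in Eq. (C1) also holds: by minimality if $N>N_0$, and because $\eta\le1/n$ if $N=N_0$.

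Pad the machine to $n$ visible nodes with nodes that are $0$ in all data, and initialize their parameters in $(-1,0)$. These parameters never increase, so the padding is off in every mode. They change $\rho$ by $O(1+t)$ at iteration $t$.

Initialize the other parameters within distance $1$ of $R_0\tilde u$, where $R_0$ is large. This defines the open set. Below, $\theta$ denotes these other parameters.

By the strong law of large numbers, there is an $A'$ such that, with probability at least $0.99$, mode update number $j$ occurs by iteration $A'(j+1)$ for every $j\ge0$. We work on this event. Let $\theta_j$ be the parameters just before that update. For large $R_0$, we have $\theta_0\in\mathcal K$ and $R(\theta_0)\ge R_0/2$.

Suppose that $|\theta-Ru^*|\le4N^{-2}R$. By Lemma B.5, the hidden fields at the data have the prescribed signs and absolute value at least $R/(2N)$. Hence $D(\theta)=\bar\phi+O(e^{-R/(2N)})$.

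Gradient updates have bounded norm. As long as the conclusions of Lemma C.3 hold, $\theta_{j+1}$ is therefore an ideal step from $\theta_j$ plus a perturbation of norm $O(j+1)$. The constant is independent of $R_0$.

For large $R_0$, induction over blocks of $T$ mode updates now keeps every perturbation within the tolerance of Lemma C.3. It gives

$$R(\theta_{iT})\ge(1+\nu')^iR_0/2 .$$

The mode steps $\gamma_j$ thus grow exponentially in $j$. Both just before and just after each mode update, $|\theta-Ru^*|\le4N^{-2}R$, so the prescribed hidden states maximize the score at the data. At these iterates,

$$\mathrm{KL}(q\|p_\theta)\ge G(\theta)-(n+m)\log2 .$$

Each index node has data mean exactly $1/2$, so a mode update changes its bias by $\pm\gamma_j/2$. Either before or after the update, that bias has absolute value at least $\gamma_j/4$. The class of the zero state has probability at least $1/4$, so $G\ge\gamma_j/32$ at that iterate.

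At least $t/A'-1$ mode updates occur by iteration $t$. The theorem follows. ∎
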